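# An exact stability condition for the semi-implicit scheme for Fokker–Planck equations of inhibitory neural networks with learning rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Hu and Zhou proposed a semi-implicit scheme for a noisy leaky integrate-and-fire network with Hebbian learning. It lags the total firing rate by one time step and is meant to allow steps $\Delta t$ independent of the time scale ratio $\varepsilon$. We determine when it does. For inhibitory weights, and a voltage grid that is sufficiently fine and long, its voltage step is linearly stable at a quasi-steady state if and only if $G(2\varepsilon/\Delta t)<1$, where $G$ is the feedback gain of the network. On fixed voltage and weight grids, and for data near a quasi-steady state, this condition gives a uniform asymptotic preserving estimate for the nonlinear scheme. The reverse strict inequality gives errors of order one. At the state learned from a large constant input $I$ with linear response, the threshold is $\Delta t\sim c_*a\varepsilon/I^2$, where $a$ is the noise coefficient and $c_*\approx6.9$. We also give a conservative, positive modification, with three linear solves per step, that satisfies the local estimate for every ratio $\Delta t/\varepsilon$.

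## 1 Introduction

A neural network responds to a stimulus much faster than it modifies its synapses. A simulation of learning is therefore efficient only if the time step can follow the synapses and leave the membrane potentials unresolved.

Perthame, Salort and Wainrib [1] described both processes by adding a synaptic weight $w$ and a Hebbian rule to the nonlinear noisy leaky integrate-and-fire (NNLIF) model [2, 3]. On the time scale of learning, the probability density $p(v,w,t)$ of neurons with potential $v<V_F$ satisfies

$$
\partial_tp+\partial_w\big[(\overline NNK(w)-w)p\big]
=\frac1\varepsilon\Big\{a\partial_v^2p-\partial_v\big[(-v+I(w)+w\sigma(\overline N))p\big]+N\delta(v-V_R)\Big\},
\tag{1.1}
$$

with

$$
p(V_F,w,t)=0,\qquad N(w,t)=-a\partial_vp(V_F,w,t),\qquad \overline N(t)=\int N(w,t)\,dw .
$$

Here $V_R<V_F$ is the reset potential, $a>0$ the noise coefficient, $I$ the input, $K$ the learning strength and $\sigma$ the response to the total firing rate. We consider inhibitory networks, $w\le0$. As $\varepsilon\to0$, one expects $p$ to approach the quasi-steady state $P^H$ determined by the weight distribution $H=\int p\,dv$.

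He, Hu and Zhou [4] constructed two conservative and positive schemes for (1.1). The fully implicit scheme ($v$-FI) evaluates $\sigma(\overline N)$ at the new time level. Their main scheme, the semi-implicit one ($v$-SI), evaluates it at the old level and needs only linear solves. They argued formally that $v$-SI is asymptotic preserving (AP) up to a delay of one step. In their experiments, the distance $\|p-P^H\|$ decreases with $\varepsilon$ for $v$-FI and levels off at a size comparable to $\Delta t$ for $v$-SI.

For the membrane potentials, however, one step is a delay of $\Delta t/\varepsilon$, which need not be small. This raises the question: **for which networks and which ratios $\Delta t/\varepsilon$ does the semi-implicit scheme follow the quasi-steady state?**

The answer involves one value of one function. Let $G_H(\lambda)$ be the Laplace transform of the linear feedback loop of the discretized network, defined in (2.9). If the voltage grid is fine and long enough, the voltage step of $v$-SI is linearly stable at $P^H$ if and only if

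$$
G_H\!\left(\frac{2\varepsilon}{\Delta t}\right)<1 .
\tag{1.2}
$$

This holds for every weight distribution and without a smallness assumption on the input or the coupling. On the same grids, $v$-FI is always linearly stable (Theorem 1).

We then treat the nonlinear schemes with learning, on fixed grids in $v$ and $w$. For data near a quasi-steady state, the distance $\|p-P^H\|$ after an initial layer is $O(\varepsilon)$ for $v$-FI. It is $O(\varepsilon+\Delta t)$ for $v$-SI as long as (1.2) holds with a margin. A linearly implicit modification achieves $O(\varepsilon+\Delta t^2)$ without (1.2) (Theorem 2). If $G_H(2\varepsilon/\Delta t)>1$, then $v$-SI amplifies deviations of size $\Delta t$ to size one (Theorem 3).

Learned states violate (1.2) when the input is strong, and we find the asymptotically sharp time step for a constant input (Theorem 4). There are also networks for which $v$-SI is stable both for $\varepsilon\ll\Delta t$ and for $\varepsilon\gg\Delta t$, but unstable in between (Theorem 5). An analysis of the limit $\varepsilon\to0$ cannot detect this.

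The main difficulty is to exclude complex eigenvalues, since the firing rate response of a weakly noisy neuron has many resonances. Two ingredients do this. The first is a phase inequality for the response, which we prove by a maximum principle in which the reset gap $V_F-V_R$ plays the role of time. The inequality is preserved under sums over subnetworks. The second is that the symbol of the lagged scheme satisfies the opposite inequality at every nonreal point of the unit circle.

Several earlier works are close to ours. The schemes in [5, 6] also lag the firing rate, and their entropy and stability analyses concern the uncoupled equation. For a single weight, the formal limit $\varepsilon=0$ of the voltage step is the firing rate sequence of Cáceres, Cañizo and Ramos-Lora [7], who proved that it develops a 2-cycle under strong inhibition. See also [8] for the large delay limit. The mechanism of instability at this endpoint is theirs. In [9], the same authors reduce linear stability of the delayed NNLIF equation to the location of all zeros of an analytic function, which in general they check numerically. The recent preprints [10, 11] study convergence to equilibrium of inhibitory networks in continuous time. We are not aware of an earlier stability criterion or AP estimate for the coupled schemes of [4].

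Section 2 describes the schemes and defines the gain. Section 3 proves the stability condition and its nonlinear consequences. Section 4 evaluates the condition in three examples.

## 2 The Schemes

We first recall the discretization of [4] and solve the linear problem that it involves. We then introduce the three schemes and the gain.

Throughout, $I$ and $K$ are bounded on $[W_{\min},0]$, and $\sigma\in C^2([0,\infty))$ satisfies $\sigma\ge0$ and $\sigma'\ge0$. We write $\mathbb C_+=\{\operatorname{Re}\lambda\ge0\}$.

### 2.1 Grids and discretization

Let $h=\Delta v$ and $v_i=V_{\min}+ih$, with $v_r=V_R$, $v_n=V_F$ and $1\le r\le n-2$. Let $w_j$ be a grid on $[W_{\min},0]$ with spacing $\Delta w$, and let $t^m=m\Delta t$. We call the voltage grid **$L$-fine** if

$$
V_{\min}\le-L\qquad\text{and}\qquad h\,|V_{\min}|\le1 .
$$

The unknowns are $p^m_{i,j}$ for $0\le i\le n-1$. We use the norm $\|p\|=h\Delta w\sum|p_{i,j}|$ and assume $p^0\ge0$, $\|p^0\|=1$. Set

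$$
N[x]=\frac{ax_{n-1}}h,\qquad \ell(p)=\Delta w\sum_jN[p_{:,j}],\qquad \overline N^m=\ell(p^m),\qquad H^m_j=h\sum_ip^m_{i,j}.
$$

The weight step is explicit:

$$
p^*_{i,j}=p^m_{i,j}-\frac{\Delta t}{\Delta w}\big(\Phi_{i,j+1/2}-\Phi_{i,j-1/2}\big),\qquad
\Phi_{i,j}=\big(\overline N^mN[p^m_{:,j}]K(w_j)-w_j\big)p^m_{i,j}.
$$

The flux $\Phi_{i,j+1/2}$ is the smaller of $\Phi_{i,j}$ and $\Phi_{i,j+1}$ if $p^m_{i,j}\le p^m_{i,j+1}$, and the larger otherwise. It is zero at both ends of the grid.

On fixed grids, the velocities are bounded by a constant $C$ for all probability densities. The definition gives $\Phi_{i,j+1/2}\le Cp^m_{i,j}$ and $\Phi_{i,j-1/2}\ge-Cp^m_{i,j}$. Hence, for small $\Delta t$,

$$
p^*\ge0,\qquad\|p^*\|=1,\qquad\|p^*-p^m\|\le C\Delta t .
\tag{2.1}
$$

We use no other property of the weight step.

For a drive $\mu\in\mathbb R$, put

$$
M_i=e^{-(v_i-\mu)^2/2a},\qquad M_{i+1/2}=\frac{2M_iM_{i+1}}{M_i+M_{i+1}}\quad(0\le i\le n-2).
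$$

Define the matrix $A=A(\mu)$ by $(Ax)_i=(F_{i+1/2}-F_{i-1/2})/h$, where $F_{-1/2}=F_{n-1/2}=0$ and

$$
F_{i+1/2}=\frac ahM_{i+1/2}\Big(\frac{x_{i+1}}{M_{i+1}}-\frac{x_i}{M_i}\Big)+N[x]\,\mathbf 1_{i\ge r}\qquad(0\le i\le n-2).
$$

Let $\mathcal A(S)$ act on the $j$-th column of an array by $A(I(w_j)+w_j\sigma(S))$. (The factor $w_j$, which (1.1) requires, is missing from the printed exponent in the arXiv version of [4].) The voltage step is

$$
\theta\,(p^{m+1}-p^*)=\mathcal A(S^m)\,p^{m+1},\qquad \theta=\frac\varepsilon{\Delta t}.
\tag{2.2}
$$

The schemes differ only in the choice of the number $S^m\ge0$.

The matrix $A$ is irreducible, has nonnegative off-diagonal entries and has zero column sums. Therefore (2.2) preserves positivity and the mass of each column. The kernel of $A$ is spanned by a positive vector $Q(\mu)$, normalized by $h\sum Q_i=1$. On zero-sum vectors $A$ is Hurwitz, that is, its eigenvalues have negative real parts. We write $\nu_h(\mu)=N[Q(\mu)]$.

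### 2.2 The matrix problem

Set $M_{-1/2}=0$ and $M_{n-1/2}=M_{n-1}$. With the convention $u_n=0$, define

$$
(Bu)_i=-\frac a{h^2M_i}\Big[M_{i+1/2}(u_{i+1}-u_i)-M_{i-1/2}(u_i-u_{i-1})\Big].
$$

This matrix is symmetric and positive definite for $\langle u,u'\rangle=\sum_{i<n}hM_iu_iu_i'$. Direct summation gives

$$
(B^{-1}f)_i=\sum_lhM_l\,\tau_{\max(i,l)}f_l,\qquad Q_i=\nu_hM_i\,\tau_{\max(i,r)},\qquad \tau_i=\sum_{k=i}^{n-1}\frac h{aM_{k+1/2}} .
\tag{2.3}
$$

**Lemma 1.** *Let $\lambda\in\mathbb C_+$, $u=(\lambda+B)^{-1}\mathbf 1$ and $z=\mathbf 1-\lambda u$, with $z_n=1$. Then $|z_i|$ is nondecreasing in $i$, and*

$$
u_i-u_{i+1}=\frac h{aM_{i+1/2}}\sum_{l\le i}hM_lz_l .
\tag{2.4}
$$

*For $y\in\mathbb R^n$, the zero-sum solution of $(\lambda-A)x=A'(\mu)y$ satisfies*

$$
u_r\,N[x]=\sum_{i=0}^{n-2}c_i\,(u_i-u_{i+1}),\qquad c_i=M_{i+1/2}\,\frac{y_i+y_{i+1}}{M_i+M_{i+1}} .
\tag{2.5}
$$

*In particular, $N[x]\ge0$ if $\lambda\ge0$ and $y\ge0$.*

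*Proof:* Summing $Bu=z$ gives (2.4). Since $z_{i+1}-z_i=\lambda(u_i-u_{i+1})$, summation by parts gives

$$
\frac ahM_{k+1/2}(z_{k+1}-z_k)\bar z_k=\lambda\sum_{i\le k}hM_i|z_i|^2+\frac ah\sum_{i<k}M_{i+1/2}|z_{i+1}-z_i|^2 .
$$

The right side has nonnegative real part, so $|z_{k+1}|\ge|z_k|$.

Another summation by parts gives

$$
h\sum u_i(Ax)_i=-h\sum(Bu)_ix_i+u_rN[x].
$$

As $x$ has zero sum, it follows that $u_rN[x]=-h\sum u_i(A'y)_i$. We have

$$
\frac{M_{i+1/2}}{M_i}=1+\beta_i,\qquad \frac{M_{i+1/2}}{M_{i+1}}=1-\beta_i,\qquad \beta_i=\tanh\frac{h(\mu-v_i-h/2)}{2a}.
\tag{2.6}
$$

The $\mu$-derivative of the flux of $y$ is therefore $-\frac12(1-\beta_i^2)(y_i+y_{i+1})=-c_i$. This proves (2.5).

Finally, let $\lambda\ge0$. By (2.4), every $z_i$ is a positive multiple of $z_0$, and $z_n=1$. Thus $z>0$, and $u_i$ decreases strictly to $u_n=0$. The last claim now follows from (2.5). $\square$

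### 2.3 Three choices of the coupling

Given $p^*$, let $p(S)=\theta(\theta-\mathcal A(S))^{-1}p^*$ and $\Psi(S)=\ell(p(S))$. The function $\Psi$ takes values in $[0,a/h^2]$. Since $w_j\sigma'\le0$, Lemma 1 gives

$$
\Psi'(S)=\ell\big((\theta-\mathcal A(S))^{-1}\mathcal A'(S)\,p(S)\big)\le0 .
$$

The **$v$-SI scheme** takes $S^m=\overline N^m$. The **$v$-FI scheme** takes $S^m=\overline N^{m+1}$, that is, the unique fixed point of the nonincreasing function $\Psi$.

We add a **linearly implicit scheme ($v$-LI)**, which takes

$$
S^m=\overline N^m+\frac{\Psi(\overline N^m)-\overline N^m}{1-\Psi'(\overline N^m)} .
\tag{2.7}
$$

Replacing an implicit equation by one Newton iteration is the idea behind Rosenbrock methods [12]. Here it is applied only to the scalar $S$. The value (2.7) is a convex combination of $\overline N^m$ and $\Psi(\overline N^m)$, and the density is still computed from (2.2). So $v$-LI is conservative and positive under the same condition as the other schemes. It needs three linear solves per column, two of them with the same matrix.

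### 2.4 Quasi-steady states and the gain

Define the discrete response by

$$
R_h(\lambda,\mu)=N\big[(\lambda-A(\mu))^{-1}A'(\mu)Q(\mu)\big],
\tag{2.8}
$$

where the inverse is taken on zero-sum vectors. It is holomorphic near $\mathbb C_+$ and nonnegative for $\lambda\ge0$. Differentiating $AQ=0$ shows that $R_h(0,\mu)=\nu_h'(\mu)$.

Let $\mathcal H=\{H\ge0:\Delta w\sum H_j=1\}$. For $H\in\mathcal H$, the function

$$
f_H(S)=\Delta w\sum_jH_j\,\nu_h\big(I(w_j)+w_j\sigma(S)\big)
$$

is positive and nonincreasing. It has a unique fixed point $\overline N^H>0$, which is a $C^2$ function of $H$. With $\mu_j=I(w_j)+w_j\sigma(\overline N^H)$, the quasi-steady state is $P^H_{:,j}=H_jQ(\mu_j)$. Its **gain** is

$$
G_H(\lambda)=\sigma'(\overline N^H)\,\Delta w\sum_j|w_j|\,H_j\,R_h(\lambda,\mu_j).
\tag{2.9}
$$

In particular, $G_H(0)=-f_H'(\overline N^H)$. Once $P^H$ is known, one value of $G_H$ costs one linear solve per column.

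## 3 The Properties of the Schemes

We first study the response of a single subnetwork. We then derive (1.2) and turn to the nonlinear schemes.

### 3.1 Properties of the response function

Put $y_F=(V_F-\mu)/\sqrt a$ and $y_R=(V_R-\mu)/\sqrt a$. For $\operatorname{Re}\lambda>-1$, let

$$
D(\lambda)=\int_0^\infty s^{\lambda-1}e^{-s^2/2}\big(e^{sy_F}-e^{sy_R}\big)\,ds .
$$

The stationary firing rate of the continuous model is $\nu(\mu)=1/D(0)$ [3]. Its linear response is the classical expression [2, 13]

$$
R(\lambda,\mu)=\frac{\nu(\mu)}{\sqrt a\,(1+\lambda)}\,\frac{D(\lambda+1)}{D(\lambda)} ,
\tag{3.1}
$$

which we take as a definition. Note that $R(0,\mu)=\nu'(\mu)$.

**Lemma 2.** *The function $D$ has no zero in $\mathbb C_+$. The function $(1+\lambda)R(\lambda,\mu)$ has positive derivative on $[0,\infty)$. It has positive imaginary part when $\lambda\in\mathbb C_+$ and $\operatorname{Im}\lambda>0$.*

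*Proof:* For real $\lambda\ge0$, the integrand of $D$ is positive. Normalize it to a probability density. Then $D(\lambda+1)/D(\lambda)$ is the mean of $s$, and its derivative is the covariance of $s$ and $\log s$, which is positive.

*Step 1: absence of zeros.* For $\lambda=x+i\omega\in\mathbb C_+\setminus\{0\}$, define

$$
\psi(y)=\int_0^\infty s^\lambda e^{sy-s^2/2}\,ds,\qquad \phi=\frac{\psi'-y\psi}\lambda .
$$

Integration by parts gives $\psi''-y\psi'=(1+\lambda)\psi$. Hence $\phi'=\psi$ and $\phi''-y\phi'=\lambda\phi$. As $y\to-\infty$, the function $\psi$ and its derivatives are bounded, and $\phi$ grows at most linearly. Therefore

$$
\begin{aligned}
e^{-y^2/2}\operatorname{Re}(\phi'\bar\phi)&=\int_{-\infty}^y\big(|\phi'|^2+x|\phi|^2\big)e^{-t^2/2}\,dt,\\
e^{-y^2/2}\operatorname{Im}(\psi'\bar\psi)&=\omega\int_{-\infty}^y|\psi|^2e^{-t^2/2}\,dt .
\end{aligned}
\tag{3.2}
$$

By the first identity, $\phi$ and $\psi$ never vanish and $|\phi|$ is strictly increasing. Thus $D(\lambda)=\phi(y_F)-\phi(y_R)\ne0$.

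*Step 2: a parabolic equation.* Let $\omega>0$. Put $k(u)=(1-e^{-u})/u$, with $k(0)=1$, and

$$
U(y,\delta)=\int_0^\infty s^\lambda k(\delta s)e^{sy-s^2/2}\,ds,\qquad 0\le\delta\le\delta_0:=y_F-y_R .
$$

Then $U(y,0)=\psi(y)$ and $W:=\delta U=\phi(y)-\phi(y-\delta)$. By Step 1, $U$ never vanishes. Set $\rho=U_y/U$ and $q=\operatorname{Im}\rho$. Since $\rho(y_F,\delta_0)=D(\lambda+1)/D(\lambda)$, it suffices to prove that $q>0$.

The equation for $\phi$ gives $\delta W_\delta=W_{yy}-yW_y-\lambda W$. Dividing by $W$ and differentiating in $y$ yields $\delta\rho_\delta=\rho_{yy}+(\rho^2-y\rho)_y$. Its imaginary part is

$$
\delta\,q_\delta=q_{yy}+\big((2\operatorname{Re}\rho-y)\,q\big)_y .
\tag{3.3}
$$

This is a linear parabolic equation for $q$, with time variable $\log\delta$. The second identity in (3.2) gives $q(y,0)>0$.

*Step 3: large $|y|$.* All limits in this step are uniform in $\delta\in[0,\delta_0]$. As $y\to-\infty$, the substitution $s=\xi/|y|$ and dominated convergence give $|y|\rho\to1+\lambda$. Hence $|y|q\to\omega$.

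As $y\to+\infty$, write $s=y+\xi$. Let $\mathbb E$ denote expectation for the probability density on $\xi>-y$ proportional to

$$
e^{-\xi^2/2}\,\Big(1+\frac\xi y\Big)^x\,\frac{k(\delta(y+\xi))}{k(\delta y)} .
$$

Since $k(u)$ decreases and $uk(u)$ increases, the last quotient lies between $1$ and $y/(y+\xi)$. It is also at most $1/k(\delta_0y)\le1+\delta_0y$. So it tends to $1$ and is bounded by $2+2\delta_0|\xi|$. The density therefore converges to the standard Gaussian, dominated by a polynomial times $e^{-\xi^2/2}$.

With $\Xi=(1+\xi/y)^{i\omega}$, we have

$$
\rho=y+\mathbb E\xi+\frac{\mathbb E\big[(\xi-\mathbb E\xi)(\Xi-1)\big]}{\mathbb E\,\Xi}.
$$

Moreover $y(\Xi-1)\to i\omega\xi$ and $|y(\Xi-1)|\le(2\omega+4)|\xi|$. Hence $yq\to\omega$.

*Step 4: conclusion.* Choose $y_0>|y_F|$ such that $q(\pm y_0,\delta)>0$ for all $\delta\in[0,\delta_0]$. By continuity, there is $\delta_1\in(0,\delta_0)$ such that $q(\cdot,\delta_1)>0$ on $[-y_0,y_0]$. The coefficients of (3.3) are smooth on $[-y_0,y_0]\times[\delta_1,\delta_0]$. The parabolic maximum principle gives $q>0$ on this rectangle. $\square$

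The discrete response has no factorization like (3.1). The next lemma transfers what we need, including a high frequency bound that is uniform in the grid.

**Lemma 3.** *The following statements hold uniformly for $\mu$ in a compact interval and for $L$-fine grids.*

*(a) As $L\to\infty$, we have $\nu_h\to\nu$. Moreover $R_h\to R$ and $\partial_\lambda R_h\to\partial_\lambda R$ uniformly on compact subsets of $\mathbb C_+$.*

*(b) There is $C$ such that $|R_h(\lambda,\mu)|\le C|\lambda|^{-1/4}$ whenever $L\ge C$, $\lambda\in\mathbb C_+$ and $|\lambda|\ge C$.*

*Proof:* Set $g_i=(Q_i+Q_{i+1})/(M_i+M_{i+1})$. By (2.3), $g_i$ lies between $\nu_h\tau_{\max(i,r)}$ and $\nu_h\tau_{\max(i+1,r)}$. Equations (2.3)–(2.5) give

$$
R_h=\frac{\langle z,\tilde g\rangle}{\langle z,\tau_{\max(\cdot,r)}\rangle},\qquad \tilde g_l=\frac1a\sum_{i=l}^{n-2}hg_i ,
\tag{3.4}
$$

whenever the denominator, which equals $u_r$, is nonzero.

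(a) It suffices to consider a sequence of grids with $L\to\infty$ and a convergent sequence of drives. Regard grid functions as step functions on the cells $[v_i,v_{i+1})$, extended by zero. Their pointwise limits are

$$
M(v)=e^{-(v-\mu)^2/2a},\qquad \tau(v)=\frac1a\int_v^{V_F}\frac{dv'}{M(v')}.
$$

Because $h|V_{\min}|\le1$, the Gaussian varies by a bounded factor over two adjacent cells. Thus the elementary bounds

$$
M(v)\tau(v)\le\frac C{1+|v|},\qquad \int_{-\infty}^vM\le\frac{C\,M(v)}{1+|v|}
\tag{3.5}
$$

also hold for the grid functions.

The continuous stationary density is $Q=\nu M\,\tau(\max(\cdot,V_R))$. By (2.3) and dominated convergence, $\nu_h\to\nu$. Likewise $\sqrt M\,\tilde g$ and $\sqrt M\,\tau_{\max(\cdot,r)}$ converge in $L^2(-\infty,V_F)$, and the limit of $\tilde g$ is $a^{-1}\int_v^{V_F}Q/M$.

Let $\mathcal K$ be the integral operator with kernel $\sqrt{M(v)M(v')}\,\tau(\max(v,v'))$, and let $\mathcal K_h$ be its grid version. By (3.5), the squares of these kernels have integral $O(T^{-2})$ over $\max(v,v')<-T$. On the complement, dominated convergence applies. Hence $\mathcal K_h\to\mathcal K$ in Hilbert–Schmidt norm.

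These operators are self-adjoint and nonnegative. By (2.3), the identity $z+\lambda B^{-1}z=\mathbf 1$ reads

$$
\sqrt M\,z=(1+\lambda\mathcal K_h)^{-1}\sqrt M .
$$

So the numerator and the denominator of (3.4) converge locally uniformly in a half-plane $\operatorname{Re}\lambda>-c$, with $c>0$.

We now identify their limits. At $\lambda=0$, the denominator tends to $1/\nu\ne0$. For $\lambda\in\mathbb C_+\setminus\{0\}$, consider

$$
z(v)=\frac{\phi\big((v-\mu)/\sqrt a\big)}{\phi(y_F)}.
$$

It satisfies $aMz'=\lambda\int_{-\infty}^vMz$ and $z(V_F)=1$. Hence $\sqrt M\,z$ is the unique $L^2$ solution of the limit equation. The limiting denominator is

$$
\frac{1-z(V_R)}\lambda=\frac{D(\lambda)}{\lambda\,\phi(y_F)}\ne0,
$$

and the limiting numerator is $\lambda^{-1}\int Qz'$.

The function $f=z'$ solves $af''+(\mu-v)f'=(1+\lambda)f$. Also $(\mu-v)Q-aQ'=\nu\mathbf 1_{v>V_R}$ and $Q(V_F)=0$. Integration by parts gives

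$$
(1+\lambda)\int Qf\,dv=\nu\,\big(f(V_F)-f(V_R)\big)=\frac{\nu\,D(\lambda+1)}{\sqrt a\,\phi(y_F)} .
$$

The quotient is therefore (3.1). The convergence holds on a complex neighborhood of each compact subset of $\mathbb C_+$, so the derivatives converge too.

(b) Write $|\cdot|_M$ for the norm of $\langle\cdot,\cdot\rangle$, and let $\chi_i=\min\{1,|\lambda|^{1/2}(V_F-v_i)\}$. Since $M_i\le1$,

$$
|\mathbf 1-\chi|_M^2\le|\lambda|^{-1/2},\qquad\langle B\chi,\chi\rangle\le a|\lambda|^{1/2}.
$$

For $t\ge0$ and $\lambda\in\mathbb C_+\setminus\{0\}$, we have $t/|\lambda+t|\le\min\{1,\sqrt{t/|\lambda|}\}$. Apply the spectral theorem to $z=B(\lambda+B)^{-1}\big((\mathbf 1-\chi)+\chi\big)$. It gives

$$
|z|_M\le(1+\sqrt a)\,|\lambda|^{-1/4}.
$$

By the monotonicity in Lemma 1, $|z_0|\le|z_r|\le C|z|_M$.

Multiply (2.5), with $y=Q$, by $\lambda$ and sum by parts. With $c_i=M_{i+1/2}g_i$ for $i\le n-2$ and $c_{n-1}=0$, we obtain

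$$
(1-z_r)R_h=-c_0z_0-\sum_{i=1}^{n-1}(c_i-c_{i-1})z_i .
$$

We have $g_i\le C$, $|g_i-g_{i-1}|\le Ch$ and $g_{n-2}\le Ch$. Together with (2.6), these give $c_0\le C$ and $|c_i-c_{i-1}|\le Ch(1+|v_i|)M_i$. By the Cauchy–Schwarz inequality, the right side is at most $C|z|_M$ in modulus. Finally, $|z_r|\le\frac12$ for large $|\lambda|$. $\square$

### 3.2 Linear stability

The voltage step conserves $H$, so we linearize it on the space $X$ of arrays with zero column sums. Fix $H\in\mathcal H$ and write

$$
\mathcal A=\mathcal A(\overline N^H),\qquad b=\mathcal A'(\overline N^H)P^H\in X .
$$

By (2.8) and (2.9), $\ell((\lambda-\mathcal A)^{-1}b)=-G_H(\lambda)$. The amplification matrices at $P^H$ are

$$
T_{\rm SI}=(\theta-\mathcal A)^{-1}(\theta+b\ell),\qquad T_{\rm FI}=\theta\,(\theta-\mathcal A-b\ell)^{-1}.
$$

The value $\theta=0$ describes the limit $\varepsilon\to0$. We call a step linearly stable if its amplification matrix has spectral radius less than one.

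**Theorem 1 (Exact stability condition).** *There is $L$, depending only on $a,V_R,V_F,\sigma,W_{\min}$ and $\|I\|_\infty$, such that the following holds on every $L$-fine voltage grid, for every weight grid, every $H\in\mathcal H$ and every $\theta\ge0$.*

*(a) The matrix $\mathcal A+b\ell$ is Hurwitz on $X$. Hence the voltage step of $v$-FI is linearly stable.*

*(b) The voltage step of $v$-SI is linearly stable if and only if $G_H(2\theta)<1$. If $G_H(2\theta)>1$, then $T_{\rm SI}$ has one simple eigenvalue in $(-\infty,-1)$, and its other eigenvalues lie in the open unit disc.*

*Proof:* For large $L$, we have $\overline N^H\le\nu_h(\|I\|_\infty)\le\nu(\|I\|_\infty)+1$. So the drives $\mu_j$ lie in a fixed compact interval, and the nonnegative coefficients in (2.9) have bounded sum. By Lemma 3(b), there is $\Lambda$ such that $|G_H|<1$ on $\mathbb C_+\cap\{|\lambda|>\Lambda\}$.

On the half-disc $\mathbb C_+\cap\{|\lambda|\le\Lambda\}$, consider the quotient

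$$
\frac{\operatorname{Im}\big[(1+\lambda)R(\lambda,\mu)\big]}{\operatorname{Im}\lambda}.
$$

It is the average of $\operatorname{Re}\partial_\lambda[(1+\lambda)R]$ over the segment from $\operatorname{Re}\lambda$ to $\lambda$. It therefore extends continuously to the real axis, and by Lemma 2 it has a positive minimum in $(\lambda,\mu)$. By Lemma 3(a), the same quotient for $R_h$ is positive when $L$ is large.

Summing over $j$, we conclude that at every $\lambda\in\mathbb C_+$ with $|G_H(\lambda)|\ge1$,

$$
\operatorname{Im}\lambda\cdot\operatorname{Im}\big[(1+\lambda)G_H\big]\ge0,\qquad\text{and}\qquad \partial_\lambda\big[(1+\lambda)G_H\big]\ge0\ \text{ if $\lambda$ is real}.
\tag{3.6}
$$

(a) On $X$, we have $\det(\lambda-\mathcal A-b\ell)=\det(\lambda-\mathcal A)\,(1+G_H(\lambda))$. The equation $G_H(\lambda)=-1$ has no solution $\lambda\ge0$, since $G_H\ge0$ there. By (3.6), it has no nonreal solution in $\mathbb C_+$.

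(b) For $|\zeta|\le1$, put $\lambda=\theta(1-\zeta)\in\mathbb C_+$. Then

$$
\det(1-\zeta T_{\rm SI})=\frac{\det(\lambda-\mathcal A)}{\det(\theta-\mathcal A)}\,\big(1+\zeta G_H(\lambda)\big).
$$

Define $E_\alpha(\zeta)=1+\alpha\zeta G_H(\theta(1-\zeta))$ for $0\le\alpha\le1$. The eigenvalues of modulus at least one are the reciprocals of the zeros of $E_1$ in the closed unit disc, with multiplicity. For $\theta=0$, the function $E_1$ is affine and the claim is immediate.

Let $\theta>0$, and suppose that $E_\alpha(\zeta)=0$ with $|\zeta|=1$. Then $|G_H(\lambda)|\ge1$ and

$$
\alpha(1+\lambda)G_H(\lambda)=-\frac{1+\lambda}\zeta=\theta-(1+\theta)\bar\zeta .
$$

The right side has imaginary part $(1+\theta)\operatorname{Im}\zeta$, whereas $\operatorname{Im}\lambda=-\theta\operatorname{Im}\zeta$. By (3.6), $\zeta$ is real. Since $E_\alpha(1)\ge1$, the only possibility is

$$
\zeta=-1,\qquad\alpha\,G_H(2\theta)=1 .
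$$

As $E_0=1$, the argument principle shows that $E_\alpha$ has no zero in the closed disc when $\alpha G_H(2\theta)<1$. This proves stability for $G_H(2\theta)<1$. If $G_H(2\theta)=1$, then $-1$ is an eigenvalue.

Suppose that $G_H(2\theta)>1$, and let $\alpha_*=1/G_H(2\theta)$. By Hurwitz's theorem, $E_{\alpha_*}$ has no zero in the open disc. Its zero at $-1$ is simple, because by (3.6) the function

$$
\frac{1+\lambda}\zeta E_{\alpha_*}(\zeta)=\frac{1+\theta}\zeta-\theta+\alpha_*(1+\lambda)G_H(\lambda)
$$

has $\zeta$-derivative at most $-(1+\theta)$ there.

Thus $E_\alpha$ has at most one zero in the closed disc for $\alpha$ slightly above $\alpha_*$. The number of zeros is constant on $(\alpha_*,1]$. Finally, $E_1(-1)<0<E_1(0)$, so $E_1$ has a zero in $(-1,0)$. $\square$

### 3.3 Asymptotic preserving properties

We now include learning and estimate the quantity measured in the AP tests of [4],

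$$
e^m=p^m-P^{H^m}\in X .
$$

In this subsection and the next, we fix a weight grid and a voltage grid to which Theorem 1 applies. Constants may depend on these grids.

**Theorem 2 (Uniform AP estimates).** *Let $0<\gamma<1$. There are $\eta,c,C>0$, independent of $\varepsilon$, $\Delta t$ and $m$, such that $\max\{\varepsilon,\Delta t,\|e^0\|\}\le\eta$ implies*

$$
\|e^m\|\le C\exp\Big(-\frac{c\,t^m}{\varepsilon+\Delta t}\Big)\|e^0\|+C\varrho
\tag{3.7}
$$

*in each of the following cases:*

*(a) for $v$-FI, with $\varrho=\varepsilon$, for all $m$;*

*(b) for $v$-LI, with $\varrho=\varepsilon+\Delta t^2$, for all $m$;*

*(c) for $v$-SI, with $\varrho=\varepsilon+\Delta t$, provided that $G_{H^k}(2\varepsilon/\Delta t)\le1-\gamma$ for all $k\le m$.*

*Proof:* Put $\kappa=1/(1+\theta)$, so that $\Delta t=\kappa(\varepsilon+\Delta t)$ and $(1-\kappa)\Delta t=\kappa\varepsilon$. On $X$,

$$
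(\theta-\mathcal A(S))^{-1}=\kappa\,\big(1-\kappa-\kappa\mathcal A(S)\big)^{-1}.
$$

The last inverse and its first two $S$-derivatives are bounded for $\kappa\in[0,1]$ and $S\in[0,a/h^2]$. By Theorem 1(a), the corresponding inverse for $\mathcal A+b\ell$ is also bounded, uniformly in $H$.

*Step 1: one time step.* Evaluate $P$, $\overline N$, $\mathcal A$ and $b$ at $H=H^{m+1}$. By (2.1), the array $e^*=p^*-P\in X$ equals $e^m+O(\Delta t)$. Equation (2.2) says that $e^{m+1}=\mathcal E(S^m)$, where

$$
\mathcal E(S)=\big(1-\kappa-\kappa\mathcal A(S)\big)^{-1}\big((1-\kappa)e^*+\kappa\mathcal A(S)P\big).
$$

Let $d=S^m-\overline N$. Since $\mathcal AP=0$, we have $\|e^{m+1}\|\le C((1-\kappa)\|e^*\|+|d|)$. Taylor's formula then gives

$$
(\theta-\mathcal A)e^{m+1}=\theta e^*+d\,b+O\big(d^2+(1-\kappa)^2\|e^*\|^2\big).
\tag{3.8}
$$

We claim that

$$
e^{m+1}=Te^m+\kappa\,O\big(\|e^m\|^2+\varrho\big),
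\tag{3.9}
$$

where $T=T_{\rm FI}$ in cases (a) and (b), and $T=T_{\rm SI}$ in case (c).

For $v$-SI, we have $d=\ell(e^m)+O(\Delta t)$, and (3.9) follows from (3.8).

For $v$-FI, denote the coupling by $S_{\rm FI}$. It is the zero of $S-\Psi(S)$, a function with slope at least one. Since $\Psi(S)=\overline N+\ell(\mathcal E(S))$,

$$
|d|\le|\Psi(\overline N)-\overline N|\le C(1-\kappa)\|e^*\|.
$$

Also $d=\ell(e^{m+1})$. So (3.8) gives $e^{m+1}=T_{\rm FI}e^*+O(\kappa(1-\kappa)^2\|e^*\|^2)$. Now (3.9) follows from $\|T_{\rm FI}\|\le C(1-\kappa)$ and $(1-\kappa)\Delta t=\kappa\varepsilon$.

For $v$-LI, note that $\Psi''$ is uniformly bounded. The error of the Newton step is therefore

$$
|S^m-S_{\rm FI}|\le C\,|\overline N^m-S_{\rm FI}|^2\le C\big(\|e^m\|+\Delta t\big)^2 .
$$

Moreover $\mathcal E'(S)=(\theta-\mathcal A(S))^{-1}\mathcal A'(S)p(S)=O(\kappa)$. Comparison with the $v$-FI step from the same $p^*$ proves (3.9).

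*Step 2: a family of norms.* We use the method of frozen Lyapunov functions for slowly varying systems [14], uniformly in $\kappa$. Write $T=1+\kappa\mathcal D$, where

$$
\begin{aligned}
\mathcal D_{\rm SI}&=(1-\kappa-\kappa\mathcal A)^{-1}(\mathcal A+b\ell),\\
\mathcal D_{\rm FI}&=\big(1-\kappa-\kappa(\mathcal A+b\ell)\big)^{-1}(\mathcal A+b\ell).
\end{aligned}
$$

Both are $C^1$ functions of $(H,\kappa)\in\mathcal H\times[0,1]$. In cases (a) and (b), let $\Omega=\mathcal H\times[0,1]$. In case (c), let $\Omega$ be the subset on which $G_H(2(1-\kappa)/\kappa)\le1-\gamma$. This function extends continuously by zero to $\kappa=0$, so $\Omega$ is compact.

Consider the equation

$$
\mathcal D^\top Z+Z\mathcal D+\kappa\,\mathcal D^\top Z\mathcal D=-\mathrm{Id}\qquad\text{on }X.
$$

For $\kappa>0$, it is the discrete Lyapunov equation $T^\top ZT-Z=-\kappa\,\mathrm{Id}$. For $\kappa=0$, it is the continuous Lyapunov equation of $\mathcal A+b\ell$. By Theorem 1, it has a unique solution at every point of $\Omega$, and this solution is positive definite. By compactness, $Z$ and $Z^{-1}$ are bounded and $Z$ is Lipschitz in $H$, uniformly on $\Omega$.

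Set $|x|_m^2=x^\top Z(H^m,\kappa)x$. There is $c\in(0,1/3)$ such that

$$
|Tx|_{m+1}\le(1-3c\kappa)|x|_{m+1}\le(1-3c\kappa)(1+C\Delta t)|x|_m\le(1-2c\kappa)|x|_m .
$$

The last inequality holds for small $\eta$, because $\Delta t\le2\eta\kappa$. By (3.9),

$$
|e^{m+1}|_{m+1}\le(1-2c\kappa)|e^m|_m+C\kappa\big(|e^m|_m^2+\varrho\big).
$$

For small $\eta$, induction gives $C|e^m|_m\le c$ and $|e^m|_m\le(1-c\kappa)^m|e^0|_0+C\varrho/c$. Since $\kappa m=t^m/(\varepsilon+\Delta t)$, this proves (3.7). $\square$

The Newton step in (2.7) cannot in general be replaced by the fixed point iteration $S\mapsto\Psi(S)$ that [4] uses for $v$-FI. When $p^*=P^H$, we have $\Psi'(\overline N^H)=-G_H(\theta)$. The fixed point is therefore repelling if $G_H(\theta)>1$.

### 3.4 Loss of the asymptotic preserving property

The condition in Theorem 2(c) is sharp for the nonlinear scheme as well.

**Theorem 3 (Failure above the threshold).** *Consider the $v$-SI scheme.*

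*(a) Fix $\theta>0$ and $H\in\mathcal H$ with $G_H(2\theta)>1$. There are $\eta,C>0$ with the following property. For every small $\Delta t$ and $\varepsilon=\theta\Delta t$, there is a nonnegative datum with $H^0=H$ and $\|e^0\|\le C\Delta t$ such that $\|e^m\|\ge\eta$ for some $m\le C\log(1/\Delta t)$.*

*(b) Let $\gamma>0$ and $d^m=\overline N^m-\overline N^{H^m}$. There are $\eta_0,c>0$ with the following property. Suppose that $0<\eta\le\eta_0$, $\theta+\Delta t\le c\eta$ and $|d^0|\ge\eta$. Then $d^m$ alternates in sign and $|d^m|\ge\eta$ for as long as $G_{H^m}(0)\ge1+\gamma$.*

*Proof:* (a) Let $T=T_{\rm SI}$ at $(H,\theta)$, and write its unstable eigenvalue as $-(1+2\beta)$, with $\beta>0$. The eigenvector has the form $x=(\lambda-\mathcal A)^{-1}b$ with $\lambda>0$. Its $j$-th column vanishes if $H_j=0$. Hence small perturbations of $P^H$ along $x$ are nonnegative.

Decompose $e=e_u+e_s$ along $x$ and the stable subspace. Choose a norm $|e|=\max\{|e_u|,|e_s|\}$ in which $T$ contracts the stable subspace. The derivation of (3.9) for $v$-SI did not use stability, so

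$$
|e^{m+1}-Te^m|\le C\big(|e^m|^2+t^{m+1}|e^m|+\Delta t\big).
$$

Suppose that $|e^m_s|\le|e^m_u|$, $C_1\Delta t\le|e^m_u|\le\eta_1$ and $t^{m+1}\le\eta_1$. For $C_1$ large and $\eta_1$ small, the right side is at most $\beta|e_u^m|$. Then

$$
|e_u^{m+1}|\ge(1+\beta)|e_u^m|\ge|e_s^{m+1}| .
$$

Start from $e_s^0=0$ and $|e_u^0|=C_1\Delta t$. The unstable component reaches $\eta_1$ within $O(\log(1/\Delta t))$ steps. For small $\Delta t$, this happens before time $\eta_1$.

(b) The functions $f_H$ are uniformly $C^2$, and $f_H'(\overline N^H)=-G_H(0)$. Choose $\eta_0<\min_{\mathcal H}\overline N^H$ such that $f_H'\le-1-\gamma/2$ within distance $\eta_0$ of $\overline N^H$ whenever $G_H(0)\ge1+\gamma$.

Let $\widetilde P$ be the element of the kernel of $\mathcal A(\overline N^m)$ with column masses $H^{m+1}$. Then

$$
p^{m+1}-\widetilde P=\theta\big(\theta-\mathcal A(\overline N^m)\big)^{-1}(p^*-\widetilde P)=O(\theta).
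$$

Hence $\overline N^{m+1}=f_{H^{m+1}}(\overline N^m)+O(\theta)$.

If $d^m\ge\eta$, then $\overline N^m-\overline N^{H^{m+1}}\ge\eta-C\Delta t$. Since $f_{H^{m+1}}$ is nonincreasing,

$$
d^{m+1}\le-(1+\gamma/2)(\eta-C\Delta t)+C\theta\le-\eta
$$

for small $c$. The case $d^m\le-\eta$ is symmetric. $\square$

Part (b) does not require the datum to be near a quasi-steady state. Its hypothesis on $d^0$ holds for every datum that vanishes near $V_F$, as the data in [4] do. Moreover, $H^m$ moves by $O(\Delta t)$ per step. So if $G_{H^0}(0)>1$, the oscillation persists on a time interval independent of $\varepsilon$ and $\Delta t$.

## 4 Examples

We now evaluate (1.2) analytically. Let $I$ be continuous, and let $H$ be a probability density on $[W_{\min},0]$ with quasi-steady firing rate $\overline N$. The continuous gain is

$$
G(\lambda)=\sigma'(\overline N)\int|w|\,H(w)\,R\big(\lambda,I(w)+w\sigma(\overline N)\big)\,dw .
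$$

Discretize $H$ by cell averages, and let $L\to\infty$ and $\Delta w\to0$. By Lemma 3, the discrete firing rate tends to $\overline N$, and the discrete gain tends to $G$ uniformly on $[0,\infty)$. Inequalities for $G$ that hold with a margin therefore hold for the scheme on all sufficiently fine grids.

### 4.1 Explicit bounds and weak inputs

The following bounds use the recurrence method for ratios of parabolic cylinder functions; see [15].

**Lemma 4.** *For $\lambda\ge0$,*

$$
\frac\lambda{1+\lambda}\,\Gamma(\lambda,\mu)\le\frac{R(\lambda,\mu)}{\nu(\mu)}\le\Gamma(\lambda,\mu):=\frac2{\mu-V_F+\sqrt{(\mu-V_F)^2+4a(1+\lambda)}} .
$$

*Proof:* By continuity, we may take $\lambda>0$. Put $y=y_F$, and let $m_\lambda$ be the mean of $s$ for the density proportional to $s^{\lambda-1}e^{sy-s^2/2}$. The function $1-e^{-\delta_0s}$ increases, and its quotient by $s$ decreases. Hence

$$
m_\lambda\le\frac{D(\lambda+1)}{D(\lambda)}\le m_{\lambda+1}.
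$$

Integration by parts gives $m_\lambda(m_{\lambda+1}-y)=\lambda$. Thus $m_\lambda(m_\lambda-y)\le\lambda$, that is, $m_\lambda\le\frac12(y+\sqrt{y^2+4\lambda})$.

Applied at $\lambda+1$, this gives $m_{\lambda+1}\le(1+\lambda)\sqrt a\,\Gamma$. The recurrence then gives $m_\lambda\ge\lambda\sqrt a\,\Gamma$. Insert both bounds in (3.1). $\square$

These bounds account for the absence of instability in the AP test of [4]. There $a=1$, $V_R=1$, $V_F=2$, $\sigma(N)=N$, $|w|\le1.1$ and $\mu\le\frac12$. Put $x=y_F-\frac12\ge1$. Since $k(s)\ge e^{-s/2}$,

$$
\frac1\nu\ge\int_0^\infty e^{sx-s^2/2}ds\ge x+\sqrt{\frac\pi2}\Big(1+\frac{x^2}2\Big).
$$

On the other hand, $\Gamma\le y_F+1/y_F\le x+\frac76$. It follows that $G(\lambda)\le0.9$ for every inhibitory $H$ and every $\lambda\ge0$.

### 4.2 Learned states under a strong input

Take $\sigma(N)=N$, $K=-1$ and a constant input $I$. The learned state has the triangular firing pattern

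$$
N(w)=\frac{|w|}{\overline N}\,\mathbf 1_{[-\sqrt2\,\overline N,\,0]}(w),\qquad H(w)=\frac{N(w)}{\nu(I+w\overline N)},\qquad\int H\,dw=1 .
$$

There is exactly one stationary state of this form [1, Proposition 6.2]. We choose $W_{\min}$ to the left of its support. Define

$$
\mathcal G(\xi)=\int_0^1\frac{4s^2\,ds}{1-s+\sqrt{(1-s)^2+4\xi}},\qquad\xi>0 .
$$

This function decreases strictly from $+\infty$ to $0$. Let $\mathcal G(\xi_*)=1$ and $c_*=2/\xi_*$. Evaluating the integral gives $\xi_*\approx0.29$ and $c_*\approx6.9$.

**Theorem 4 (Critical time step at the learned state).** *Fix $a,V_R,V_F$ and $\eta\in(0,1)$. For every sufficiently large $I$, and all sufficiently fine grids depending on $I$, the voltage step of $v$-SI at the discretized learned state is*

$$
\text{linearly stable if }\ \Delta t\le(1-\eta)\,c_*\frac{a\varepsilon}{I^2},\qquad
\text{linearly unstable if }\ \Delta t\ge(1+\eta)\,c_*\frac{a\varepsilon}{I^2}.
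$$

*Proof:* Put $Y=\sqrt2\,\overline N^2$. After the substitution $w=-\sqrt2\,\overline Ns$, the normalization and the gain become

$$
\int_0^1\frac{s\,ds}{\nu(I-Ys)}=2^{-3/4}Y^{-1/2},\qquad G(\lambda)=2Y\int_0^1s^2\,\frac{R(\lambda,I-Ys)}{\nu(I-Ys)}\,ds .
\tag{4.1}
$$

The formula $\nu=1/D(0)$ shows that $\nu$ increases and that $\nu(\mu)\sim\mu/(V_F-V_R)$ as $\mu\to\infty$.

We claim that $Y/I\to1$. Fix $\beta\in(0,1)$. If $Y\le(1-\beta)I$ along a sequence, the left side of the first identity is $O(1/I)$, while its right side is at least $cI^{-1/2}$. If $Y\ge(1+\beta)I$, the left side is bounded below by a positive constant, while the right side tends to zero. Both cases are impossible.

Let $\overline G(\lambda)=2Y\int_0^1s^2\,\Gamma(\lambda,I-Ys)\,ds$. This function decreases in $\lambda$. By Lemma 4 and the claim,

$$
\frac\lambda{1+\lambda}\,\overline G\le G\le\overline G,\qquad \overline G(\xi I^2/a)\to\mathcal G(\xi)\quad\text{for each }\xi>0 .
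$$

If $\xi>\xi_*$, it follows that $G\le\mathcal G(\xi)+o(1)<1$ on $[\xi I^2/a,\infty)$.

If $\xi<\xi_*$, fix $\Lambda$ with $\frac\Lambda{1+\Lambda}\mathcal G(\xi)>1$. For large $I$, the gain exceeds one by a fixed margin on $[\Lambda,\xi I^2/a]$. On $[0,\Lambda]$, Lemma 2 gives $G(\lambda)\ge G(0)/(1+\Lambda)$. Restricting the second integral in (4.1) to $s\ge\frac12$, we find

$$
G(0)\ge\frac12\log\frac{\nu(I-Y/2)}{\nu(I-Y)}\longrightarrow\infty ,
$$

because the numerator is at least $cI$ and the denominator is $o(I)$.

Now take $\lambda=2\varepsilon/\Delta t$ and $\xi=\xi_*/(1\mp\eta)$, and apply Theorem 1. $\square$

Thus no fixed ratio $\Delta t/\varepsilon$, however small, makes $v$-SI stable at all learned states.

### 4.3 Instability at intermediate ratios

The gain need not be monotone on the real axis. Reducing the time step can therefore destabilize the scheme.

**Theorem 5.** *There are a noise coefficient, an affine input and an inhibitory weight distribution, with $\sigma(N)=N$, for which the following holds on all sufficiently fine grids. The voltage step of $v$-SI is linearly stable for all sufficiently small and all sufficiently large $\varepsilon/\Delta t$, but unstable on an interval of intermediate values.*

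*Proof:* Fix $\mu>V_F$, and put $d_F=\mu-V_F$ and $d_R=\mu-V_R$. Rescale $s$ by $\sqrt a$ in the definition of $D$. As $a\to0$, this gives

$$
\frac{R(0,\mu)}{\nu(\mu)}\longrightarrow\frac{1/d_F-1/d_R}{\log(d_R/d_F)}<\frac1{d_F}.
$$

For $\lambda_0=a^{-1/2}$, Lemma 4 gives $R(\lambda_0,\mu)/\nu(\mu)\to1/d_F$. Fix $a$ so small that $R(0,\mu)<R(\lambda_0,\mu)$.

Choose a compactly supported density $H$ on $w<0$ whose mean $\beta=\int|w|H\,dw$ satisfies

$$
\beta R(0,\mu)<1<\beta R(\lambda_0,\mu),
$$

and set $I(w)=\mu-w\,\nu(\mu)$. Then $\overline N=\nu(\mu)$, every subnetwork has drive $\mu$, and $G=\beta R(\cdot,\mu)$. Thus $G(0)<1<G(\lambda_0)$, and $G(\lambda)\to0$ as $\lambda\to\infty$. Theorem 1 completes the proof. $\square$

## 5 Conclusion

For inhibitory networks on sufficiently fine and long voltage grids, the voltage step of the semi-implicit scheme of [4] can lose stability only through the eigenvalue $-1$. This happens exactly when $G_H(2\varepsilon/\Delta t)$ reaches one. Below this threshold, data near a quasi-steady state satisfy the estimate that the experiments of [4] suggest. The threshold is crossed at states learned from strong constant inputs. One scalar Newton step removes the restriction and keeps conservation and positivity.

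Three limitations remain. We have not computed the fineness $L$ required in Theorem 1. The estimates of Theorem 2 are local in the initial data. Their constants also depend on $\Delta v$ and $\Delta w$, and they do not establish convergence of the discretization in $w$ across the discontinuities that learning produces.
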